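# No Prediction, No Trapping: Near-Sharp Speed Conditions for Modulated Control Barrier Functions among Separated Rigid Moving Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

The on-manifold Modulated Control Barrier Function Quadratic Program (MCBF-QP) of Xue and Figueroa adds a linear guidance constraint to a safety filter. Its convergence theorem assumes that the program is feasible and that the guidance decreases a geodesic cost-to-go despite obstacle motion. We redesign the guidance and replace these hypotheses by an inequality between speeds. The robot is control-affine, with bounded inputs, and can move its position in every direction of $\mathbb R^d$ at speed $v$. Obstacles lie in rigid envelopes that keep a fixed, arbitrarily small distance from each other and from the goal. Their shapes and present motion are available, but their future motion may be adversarial. One body, of speed at most $w_0$, has any shape. Any number of others, of speed at most $w$, have boundary distortion at most $\Lambda$. We prove feasibility, safety and convergence whenever
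$$v>w+\Lambda(w+2w_0),$$
from every start outside the envelopes that the first body does not cut off from the goal. For a single body of any shape, the resulting speed ratio 2 is optimal. For crowds alone with $\Lambda\ge2$, allowing countably many bodies, the optimal ratio lies between $\Lambda-2/\Lambda$ and $\Lambda+1$, and within $2/\Lambda$ of $\Lambda$ if the bodies only translate. Linear growth in $\Lambda$ is necessary already for two bodies.

## 1. Introduction

A robot among moving obstacles needs both **safety** and **liveness**: it must avoid collisions and eventually reach its goal. Control Barrier Function Quadratic Programs (CBF-QPs) address the first requirement (Ames et al., 2019), but can leave the robot stalled or circling.

Xue and Figueroa (2025) address the second with the on-manifold MCBF-QP, which demands a minimum velocity along a geodesic guidance direction. Their main theorem gives convergence among rigidly moving obstacles of arbitrary shape. However, descent of the geodesic cost-to-go is a hypothesis of that theorem, as are its regularity, bounds on residual gradients, and feasibility of the QP. The theorem therefore does not say, in terms of shapes and speeds, **in which environments the robot will arrive**.

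This paper answers that question for separated rigid obstacles and for robots with velocity authority in every position direction. The key step is to fix each detour in the frame of the obstacle being passed and to complete it there. Obstacle motion can then displace the detour but cannot lengthen it. Under the assumptions of Section 3, our contributions are:

1. A **Body-Fixed MCBF-QP (B-MCBF-QP)**, again with one linear guidance constraint, that is feasible, safe and convergent when $v>w+\Lambda(w+2w_0)$. This condition does not involve the dimension, the number or size of the obstacles, or the width of the gaps (Theorem 6.2).
2. The exact critical speed ratio, 2, for one translating and rotating body of arbitrary shape, such as an entire maze (Theorems 5.1 and 6.2).
3. The critical ratio for countable crowds of distortion $\Lambda\ge2$, up to an additive $1+2/\Lambda$ in general and $4/\Lambda$ for translations (Theorems 5.2 and 6.2).
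4. Two translating polygons of distortion $O(v/w)$ that defeat every controller, although a free path to the goal exists at every instant (Theorem 5.3). Hence the exemption from the shape condition cannot be extended to a second body.

**Paper Organization.** Section 2 discusses earlier guarantees, Section 3 sets out the model, and Section 4 recalls the on-manifold MCBF-QP. Section 5 gives limits that apply to all controllers. Section 6 presents the new filter. Proofs are in the appendices.

## 2. Related Work

For static obstacles, global convergence is well understood in several settings. Bug algorithms handle arbitrary planar shapes (Lumelsky and Stepanov, 1987). Hybrid feedback handles nonconvex planar obstacles and convex obstacles in any dimension (Sawant et al., 2023, 2024). Matias and Silvestre (2025) give a hybrid Lyapunov–barrier controller for an unsafe set enclosed in a polytope.

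For moving obstacles, the closest results are those of Matveev et al. (2014); see also Wang et al. (2013). They allow deformation and need less information than we do. Their setting is planar, and the progress guarantees of Matveev et al. use spacing conditions that scale with obstacle size. Dahlin and Karayiannidis (2025) prove convergence when the environment eventually becomes static. Recent barrier methods add motion prediction to the MCBF-QP, with experimental evaluation (Xue et al., 2026), or certify safety against maneuvering obstacles (Sah et al., 2026).

Several of our ingredients are classical. Leaving an obstacle at a later crossing of a reference route comes from Bug2. Shortest-path pursuit is standard in pursuit–evasion (Alexander et al., 2006), and Eq. (12) is the Apollonius circle of Isaacs (1965). Distortion is the notion of Gromov (1983). Keeping a robot near a moving reference point is the virtual-vehicle idea (Egerstedt et al., 2001), also used by Dahlin and Karayiannidis.

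Among the negative results, Theorem 5.1 uses the familiar goalkeeper strategy, and Theorem 5.2 is a moving relative of the staggered walls of Papadimitriou and Yannakakis (1991). Dahlin and Karayiannidis remark that alternately closing two gaps can prevent convergence. In Theorem 5.3, no gap ever closes.

**We know of no earlier result** that gives a speed condition for nonconvex rigid obstacles that is independent of their number and spacing, together with nearly matching lower bounds.

## 3. Problem Statement

We seek a causal controller that avoids all obstacles and drives the robot position to the goal $0\in\mathbb R^d$, $d\ge2$, for every admissible obstacle motion.

### 3.1 Robot Dynamics

The robot obeys
$$\dot x=f(x)+g(x)u,\qquad u\in U,\qquad p=\pi(x)\in\mathbb R^d. \tag{1}$$
Here $f,g$ are Lipschitz, $U$ is compact and convex, and $\pi$ is $C^1$. The position velocity $\dot p(x,u)=D\pi(x)(f(x)+g(x)u)$ is affine in $u$.

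### 3.2 Safety in Dynamic Obstacle Avoidance

Each obstacle $o$ has a rigid pose that is locally Lipschitz in time. Let $W_o(z,t)$ be the velocity of the point attached to $o$ that is at $z$ at time $t$.

The barrier $h_o$ is $C^1$, 1-Lipschitz in position, and fixed in the body frame. The obstacle is the nonempty set $\{h_o\le0\}$. For a common margin $\rho>0$, its **envelope** $K_o(t)$ is a closed set, fixed in the body frame, that contains $\{h_o\le2\rho\}$. In particular, each envelope contains a ball of radius $2\rho$. A point is **clear** if it lies in the interior of no envelope. At a clear point, every $h_o$ is at least $2\rho$.

**Definition 3.1 (Distortion).** An envelope $K$ has distortion at most $\Lambda\ge1$ if any $z_1,z_2\in\partial K$ are joined in $\partial K$ by a unit-speed, piecewise $C^2$ path of length at most $\Lambda|z_1-z_2|$.

A ball has distortion $\pi/2$. Simple polygons and compact bodies with smooth connected boundary have finite distortion.

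We distinguish one body, the **structure** $K_0$. Its shape is unrestricted, and it may be disconnected, unbounded or absent. The remaining bodies, at most countably many, form the **crowd**.

**Definition 3.2 (Route).** A route from $y$ at time $t$ is a shortest path from $y$ to $0$ that avoids $\operatorname{int}K_0(t)$, ignoring the crowd. Its length is $D_t(y)$.

By the Arzelà–Ascoli theorem, a route exists whenever some such path has finite length. Otherwise we put $D_t(y)=\infty$. Without a structure, $D_t(y)=|y|$.

### 3.3 Scope & Assumptions

**Assumption 3.3 (Robot Speed).** For every $x$, the set $\{\dot p(x,u):u\in U\}$ contains the closed ball of radius $v$ about $0$ and lies in that of radius $\bar v$.

**Assumption 3.4 (Nominal Convergence).** The nominal input $u_{\rm nom}(x)\in U$ is continuous where $p\ne0$, and there satisfies
$$\nabla V_N(p)^\top\dot p(x,u_{\rm nom})\le-\gamma_N(V_N(p)).$$
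The function $V_N$ is $C^1$, proper and positive definite, and $\gamma_N$ is continuous and positive on $(0,\infty)$. A run ends if it reaches $p=0$.

**Assumption 3.5 (Environment).** For some $\delta>0$:

1. Every point of $K_0$ moves at speed at most $w_0$.
2. Every crowd envelope has distortion at most $\Lambda$, and its points move at speed at most $w$.
3. At all times, the envelopes are at distance at least $\delta$ from each other and from the goal.
4. The initial position is clear, and $D_0(p(0))<\infty$.

Without a structure we set $w_0=0$. Without a crowd we set $w=0$ and $\Lambda=1$.

**Controller:** The controller knows these constants. It also knows the shape, current pose and current velocity of the structure and of crowd bodies within $\delta$ of the robot. It receives no prediction.

**Interpretation of Assumptions:** Assumption 3.3 covers omnidirectional robots. It also covers the unicycle with its reference point shifted forward by $a$, for which $v=\min(v_{\max},a\omega_{\max})$. Item 3 of Assumption 3.5 prevents obstacles from sealing a passage between them or sitting on the goal. A static floor plan is a structure with $w_0=0$.

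## 4. Preliminaries

For an extended class-$\mathcal K_\infty$ function $\alpha$, the CBF-QP minimizes $|u-u_{\rm nom}|^2$ subject to $\dot h\ge-\alpha(h)$. When the nominal input violates this inequality, the on-manifold MCBF-QP also imposes
$$\phi^\top\dot x\ge\nu_\phi. \tag{2}$$
The direction $\phi$ is recomputed at each instant by propagating trial points along an offset of the obstacle boundary.

The convergence theorem of Xue and Figueroa uses a geodesic cost-to-go $V_G$. With $x_o$ denoting obstacle states, its central hypothesis is
$$\nu_\phi\nabla_xV_G^\top\phi+\sum_o\nabla_{x_o}V_G^\top\dot x_o\le-c_G(\nu_\phi)<0. \tag{3}$$
We keep the form of Eq. (2) and derive the required descent from Assumption 3.5 and a speed inequality.

## 5. Speed Limits on Liveness for All Controllers

In this section the robot is any system with $|\dot p|\le v$. An environment **defeats** a controller if it satisfies Assumption 3.5 and the robot either collides or stays a fixed distance from the goal forever. Obstacles that react to the robot do so with a positive delay, so their interaction with a causal controller is well defined. The statements hold for each trajectory and therefore cover randomized controllers.

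**Theorem 5.1 (One Body).** If $v<2w_0$, one reacting, translating body defeats every controller.

**Proof:** See Appendix A.1. ∎

**Theorem 5.2 (Crowds).** Let $\Lambda\ge2$ and
$$v<\tfrac12\big(\Lambda+\sqrt{\Lambda^2-4}\big)\,w.$$
There is a fixed motion of countably many congruent, convex, translating envelopes of distortion at most $\Lambda$ that defeats every controller, even one that knows the whole motion in advance.

**Proof:** See Appendix A.2. ∎

**Theorem 5.3 (Two Bodies).** There is an absolute constant $C_0$ such that, for all $v\ge w>0$, two reacting, translating bodies of speed at most $w$ and distortion at most $C_0v/w$ defeat every controller. For $d=2$ the envelopes are disjoint simple polygons, so their complement is always connected.

**Proof:** See Appendix A.3. ∎

For $d>2$, the last two constructions are products of planar ones with $\mathbb R^{d-2}$. Theorem 5.3 shows that no shape-independent bound on obstacle speed can ensure liveness among two or more bodies, however accurately geodesics are computed.

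## 6. Body-Fixed Modulated Control Barrier Functions

### 6.1 Body-Fixed Geodesic Guidance

The filter maintains a **guide point** $y$. Choose
$$0<\eta\le\min(\delta/8,\rho),\qquad 0<\tau\le\frac{\eta}{2v},\qquad \kappa=1+\frac\eta\rho .$$
The guide moves in cycles. If $|y|<\delta$ at the start of a cycle, it goes straight to the goal at speed $v$ and stops. Otherwise it selects a route $\gamma$, parametrized by arc length, and performs one of three steps. At most one envelope is within $\eta$ of $y$.

**Free step.** If no envelope is within $\eta$, move for time $\tau$ at speed $v$ in the initial direction of $\gamma$.

**Structure step.** If $K_0$ is within $\eta$, attach $\gamma$ rigidly to the structure. Follow it for time $\tau$ at relative speed $v-\kappa w_0$.

**Crowd step.** If a crowd envelope $K_o$ is within $\eta$, form a detour as follows.

- If $\gamma[0,\eta]$ misses $K_o$, the detour is $\gamma[0,\eta]$.
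- Otherwise let $z_1$ and $z_2$ be the first and last points of the whole route in $K_o$. The detour follows $\gamma$ to $z_1$, takes a boundary path of length at most $\Lambda|z_1-z_2|$ to $z_2$, and follows $\gamma$ for a further length $\eta$.

Attach the detour rigidly to $o$ and follow it to its end. The relative speed is the positive root $s$ of
$$|W_o(y,t)+s\,\mathbf t|=v, \tag{4}$$
where $\mathbf t$ is the current unit tangent of the detour.

### 6.2 B-MCBF-QP Formulation

Fix $\theta\in(0,1)$ and put $m_N=\min_{|p|\ge\delta}V_N(p)$. Choose $0<\ell\le\min(\rho,\delta/2)$ such that $V_N(p)\le\theta m_N$ for $|p|\le\ell$. Choose $\alpha$ with $\alpha(\rho)\ge2\bar v$.

The robot applies $u_{\rm nom}$ until it touches an envelope, at a time $t_k$. A **guided episode** then starts, with $y(t_k)=p(t_k)$. During the episode, set
$$\phi=\frac{y-p}{\ell},\qquad \nu_\phi=v\,(2|\phi|^2-1),$$
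and apply
$$
\begin{aligned}
u_{\rm mcbf}=\arg\min_{u\in U}\ &|u-u_{\rm nom}|^2\\
\text{s.t.}\ \ &\nabla h_o^\top\big(\dot p(x,u)-W_o(p,t)\big)\ge-\alpha(h_o)\quad\text{if }p\in K_o(t),\\
&\phi^\top\dot p(x,u)\ge\nu_\phi .
\end{aligned}\tag{5}
$$
The episode ends at the first time when the segment $[p,y]$ is clear and $V_N(p)\le\theta V_N(p(t_k))$. The nominal controller then resumes.

The guidance constraint is vacuous at $p=y$ and tightens as the robot falls behind. With these parameters it keeps the robot far enough from the obstacles that the CBF constraint holds automatically. This is why the two constraints never conflict.

### 6.3 Theoretical Guarantees

Define the progress rate
$$\mu^*=\frac{v-w}{\Lambda}-w-2w_0 . \tag{6}$$
If there is no structure and all bodies only translate, one may instead use
$$\mu^*=\frac{v^2-\Lambda vw-2w^2}{\Lambda(v+w)} . \tag{7}$$
These rates are positive exactly when, respectively,
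$$v>w+\Lambda(w+2w_0),\qquad\qquad v>\tfrac12\big(\Lambda+\sqrt{\Lambda^2+8}\big)\,w .$$

**Theorem 6.1 (Finite-Time Guidance).** Suppose items 1–3 of Assumption 3.5 hold and $0<\mu<\mu^*$. Start the guide at time $t_0$ from a clear point $y_0$ with $D_{t_0}(y_0)<\infty$. For sufficiently small $\eta$, and then sufficiently small $\tau$, the guide stays clear, has speed at most $v$, and reaches the goal within time $D_{t_0}(y_0)/\mu$. The choices depend only on $\mu$, $D_{t_0}(y_0)$ and the known constants.

**Proof:** See Appendix B.2. ∎

**Theorem 6.2 (Feasibility, Safety and Convergence of B-MCBF-QP).** Suppose Assumptions 3.3–3.5 hold and $0<\mu<\mu^*$. Choose $\eta,\tau$ in each episode as in Theorem 6.1. For every admissible obstacle motion, closed-loop solutions exist, and every maximal solution has the following properties.

1. **Feasibility.** Program (5) is feasible throughout every episode.
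2. **Safety.** $h_o\ge\rho$ at the robot position, for all obstacles and all times.
3. **Finite intervention.** Episode $k$ lasts at most $D_{t_k}(p(t_k))/\mu$. The number of episodes is at most
$$1+\frac{\max\{0,\log(V_N(p(0))/m_N)\}}{\log(1/\theta)}.$$
4. **Liveness.** The position reaches the goal or converges to it as $t\to\infty$.

**Proof:** See Appendix B.3. ∎

In particular, the robot is never trapped at an undesirable equilibrium or in endless circulation. Table 1 combines the bounds for a robot with $\bar v=v$. It uses $\frac12(\Lambda+\sqrt{\Lambda^2-4})\ge\Lambda-2/\Lambda$ and $\frac12(\Lambda+\sqrt{\Lambda^2+8})\le\Lambda+2/\Lambda$.

**Table 1.** Ratio of robot speed to obstacle speed, in the worst case over each class.

| Class of environments | Every controller can be defeated below | B-MCBF-QP converges above |
|---|---|---|
| One rigid body of any shape | $2$ | $2$ |
| Translating crowd, $\Lambda\ge2$ | $\Lambda-2/\Lambda$ | $\Lambda+2/\Lambda$ |
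| Rigid crowd with any static structure or none, $\Lambda\ge2$ | $\Lambda-2/\Lambda$ | $\Lambda+1$ |
| Two rigid bodies, $\Lambda\ge C_0$ | $\Lambda/C_0$ | $\Lambda+1$ |

## 7. Discussion and Future Directions

For separated rigid obstacles, the descent hypothesis (3) can be replaced by a condition that is checked before deployment. Boundary distortion determines the worst-case speed requirement to leading order.

The guarantee concerns the modified filter, which stores a guide point and a detour. It needs a map of the structure and the whole shape of each body being passed. It does not cover orientation-dependent barriers or robots that violate Assumption 3.3, both of which the conditional theorem of Xue and Figueroa allows. We report no experiments.

Two questions remain open: whether rotation really costs an additive constant over $\Lambda$, and whether the term $2\Lambda w_0$ is optimal when a crowd and a moving structure are both present.

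## References

Alexander S, Bishop R and Ghrist R (2006) Pursuit and evasion in non-convex domains of arbitrary dimensions. *Robotics: Science and Systems*.

Ames AD, Coogan S, Egerstedt M, Notomista G, Sreenath K and Tabuada P (2019) Control barrier functions: theory and applications. *European Control Conference*.

Dahlin A and Karayiannidis Y (2025) Autonomous navigation with convergence guarantees in complex dynamic environments. *Automatica* 173: 112026.

Egerstedt M, Hu X and Stotsky A (2001) Control of mobile platforms using a virtual vehicle approach. *IEEE Transactions on Automatic Control* 46(11).

Gromov M (1983) Filling Riemannian manifolds. *Journal of Differential Geometry* 18.

Isaacs R (1965) *Differential Games*. Wiley.

Lumelsky VJ and Stepanov AA (1987) Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape. *Algorithmica* 2: 403–430.

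Matias H and Silvestre D (2025) Hybrid Lyapunov and barrier function-based control with stabilization guarantees. arXiv:2504.09760.

Matveev AS, Hoy MC and Savkin AV (2014) Reactive kinematic navigation among moving and deforming obstacles with global proofs. arXiv:1403.4929.

Papadimitriou CH and Yannakakis M (1991) Shortest paths without a map. *Theoretical Computer Science* 84.

Sah CK, Banday B and Keshavan J (2026) Adversarially robust geometric safety certificates for nonholonomic robots against maneuvering obstacles. arXiv:2609.37126.

Sawant M et al. (2023) Hybrid feedback control design for non-convex obstacle avoidance. arXiv:2304.10598.

Sawant M et al. (2024) N-dimensional convex obstacle avoidance using hybrid feedback control. arXiv:2403.11279.

Wang C, Matveev AS and Savkin AV (2013) Proofs of the technical results justifying an algorithm for collision avoidance in dynamic environments with moving and deforming obstacles. arXiv:1304.7665.

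Xue Y and Figueroa N (2025) No undesirable equilibria, no collisions: combining modulation and control barrier functions for liveness and safety in dynamic collision avoidance. arXiv:2502.14238.

Xue Y, Zhang Z, Åkesson K and Figueroa N (2026) Proactive local-minima-free robot navigation: blending motion prediction with safe control. arXiv:2601.10233.

## Appendix A. Supplementary Proofs of the Speed Limits

We specify only the envelopes, because obstacles can fill them as closely as desired. Indeed, let $S$ be the set of points at depth at least $4\rho$ in an envelope. Mollify $\operatorname{dist}(\cdot,S)$ at radius $\rho$ and subtract $\rho$. The result $h$ is smooth and 1-Lipschitz, $S\subset\{h\le0\}$, and $\{h\le2\rho\}$ lies in the envelope. We take $\rho$ and $\delta$ small at the end of each construction.

Reacting obstacles are frozen after a collision, so it suffices to argue up to the first collision. Histories are extended as constants to $t<0$. Taking products with $\mathbb R^{d-2}$ preserves speeds, separations and distortion bounds, so we work in the plane.

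### A.1 Proof of Theorem 5.1

Choose $\lambda\in(1/2,1)$ with $\lambda v\le w_0$. Choose a delay $\tau>0$ with $v\tau\le1/3$ and $\lambda(1-v\tau)>1-\lambda$. The envelope is the disc of radius $1+4\rho$ centred at
$$c(t)=\lambda\,p(t-\tau).$$
Its speed is at most $w_0$. Start the robot far enough away to be clear.

Until a collision,
$$1\le|p(t)-c(t)|\le(1-\lambda)|p(t-\tau)|+v\tau .$$
Hence $|c(t)|\ge\lambda(1-v\tau)/(1-\lambda)>1$, which gives the goal clearance for small $\rho$ and $\delta$. The same inequality gives $|p(t)|\ge2(1-v\tau)-v\tau\ge1$. ∎

### A.2 Proof of Theorem 5.2

Let $a=\frac12(\Lambda+\sqrt{\Lambda^2-4})\ge1$, so that $a+1/a=\Lambda$ and $v<aw$. In coordinates $(\xi,z)$, define the norm $N(\xi,z)=|\xi|/a+|z|$ and the rhombus $Q=\{N\le1\}$.

**Distortion.** The sides of $Q$ have length $L=\sqrt{a^2+1}$. For points on adjacent sides, the ratio of boundary distance to Euclidean distance is at most the reciprocal sine of half the smallest angle. This equals $L\le a+1/a$. Points on opposite sides are at least $2a/L$ apart and have boundary distance at most $2L$. Their ratio is at most $L^2/a=\Lambda$.

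**Motion.** Choose $0<\varepsilon<1/4$ so small that $w_1=w/(1+\varepsilon)$ satisfies $v<a(1-4\varepsilon)w_1$. Put $F(z)=\max(0,3a-\varepsilon|z|/2)$. For integers $i,j$ with $i+j$ even, take the envelope $c_{ij}(t)+(1-\varepsilon)Q$, where
$$c_{ij}(t)=\big(ai\pm F(j+w_1t),\ j+w_1t\big).$$
The sign is positive for $i\ge0$ and negative for $i<0$. The crowd thus streams upward and parts around the goal. For small $\rho$, each obstacle contains $c_{ij}+(1-2\varepsilon)Q$.

All speeds are at most $w$. Since $F$ is nonnegative and $\varepsilon/2$-Lipschitz, distinct centres satisfy
$$N(c_{ij}-c_{i'j'})\ge(1-\varepsilon/2)(|i-i'|+|j-j'|)\ge2-\varepsilon .$$
The envelopes are therefore uniformly separated. Also $N(c_{ij})\ge2$, because $F(z)\ge2a$ for $|z|\le2$. This gives the goal clearance.

**Trapping.** The shift $F$ vanishes above $Z=6a/\varepsilon$. Start the robot at a clear point of height $z(0)\ge Z+3$, and put $\zeta(t)=z(t)-w_1t$.

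Suppose $z\ge Z$ and $\zeta$ equals an integer $j$. The robot is then level with the centres of row $j$. To avoid that row, $\xi/a$ must be within $2\varepsilon$ of an integer with the parity of $j+1$. Passing between consecutive integer values of $\zeta$ thus needs horizontal travel of at least $a(1-4\varepsilon)$, which takes longer than $1/w_1$.

A drop of $\zeta$ by $X$ contains at least $X-2$ such passages. So, as long as $z\ge Z$, we have $\zeta(t)\ge\zeta(0)-2-w_1t$. This means $z(t)\ge z(0)-2\ge Z+1$. By continuity, the bound persists for all time unless the robot collides. ∎

### A.3 Proof of Theorem 5.3

A U-shaped frame contains a shuttle, leaving one gate on each side. The shuttle turns whichever gate the robot enters into a long zigzag. Meanwhile both bodies translate so that the goal passes through the other gate.

**Geometry.** Put
$$b=\frac{w}{8v},\qquad \tau=\frac{b}{10v},\qquad M=\Big\lceil\frac{140}{b^2}\Big\rceil,\qquad I_j=\Big[\frac jM-\frac1{4M},\ \frac jM+\frac1{4M}\Big]$$
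for $0<j<M$. Use coordinates $(\xi,z)$ attached to the frame.

- The *frame* is $[-3,3]\times[-3,\frac32]$ with $(-1-4b,1+4b)\times(-2,\infty)$ removed. For odd $j$, add the teeth $\{1+2b\le|\xi|\le1+4b\}\times I_j$.
- The *shuttle* is $[-1,1]\times[-\frac12,\frac32]$ with the teeth $\{1\le|\xi|\le1+2b\}\times I_j$ added for even $j$. It is shifted horizontally by $\beta(t)\in[-b,b]$.

These simple polygons are always at least $1/(2M)$ apart.

**Distortion.** Without teeth, both polygons have distortion bounded by an absolute constant. Consider two boundary points at distance $r$ on a toothed polygon. If they lie on the same or adjacent edges, their boundary distance is at most $\sqrt2\,r$. Otherwise $r\ge1/(2M)$.

In the latter case, project any point on a tooth horizontally to the tooth's base. The projections are at most $2r$ apart: projection can increase distance only across the frame's cavity, where $r\ge2$. The toothless boundary joins them by a path of length $O(r)$. That path passes $O(Mr+1)$ teeth, each adding length $O(b)$. The distortion is therefore $O(bM)=O(v/w)$.

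**Phase of the robot.** Let $\Omega=(-2,2)\times(-\frac52,1]$. Its sides and bottom lie deep inside the frame, so the robot can enter only through $z=1$. Call the part with $z<0$ the *chamber*. In the part with $0\le z\le1$, a safe robot has $|\xi|\ge3/4$, so it is in the left or the right *gate*. Define, modulo 2,
$$\psi=\begin{cases}0&\text{outside }\Omega,\\ 1-z&\text{in the left gate},\\ 1&\text{in the chamber},\\ 1+z&\text{in the right gate}.\end{cases}$$
Along a safe trajectory, $\psi$ has a continuous real lift. Start the robot at $(0,3)$ with $\psi=0$.

**Obstacle strategy.** Define a 2-periodic curve $\Gamma$. It equals $(0,-1)$ on $[-\frac14,\frac14]$ and $(0,2)$ on $[\frac34,\frac54]$. On $[\frac14,\frac34]$ it traverses, at constant speed, the polygonal path
$$(0,-1),\quad(1+\tfrac32b,-1),\quad(1+\tfrac32b,2),\quad(0,2).$$
Let $\Gamma(-\psi)$ be the mirror image of $\Gamma(\psi)$ in $\xi=0$. Then $\Gamma$ is 14-Lipschitz. With $\operatorname{sat}$ denoting clipping to $[-1,1]$, set
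$$\beta(t)=b\operatorname{sat}\big(2\xi(t-\tau)\big),\qquad \bar\psi(t)=\frac1\tau\int_{t-2\tau}^{t-\tau}\psi(t')\,dt' .$$
Translate the frame so that the goal has frame coordinates $\Gamma(\bar\psi(t))$.

**Speeds.** We show, by induction over intervals of length $\tau$, that the frame has speed at most $w/2$. While this holds, the robot has speed at most $2v$ in frame coordinates, and $|\dot\beta|\le4bv=w/2$.

If the robot is in a gate at time $t$, then $\xi(t-\tau)$ has the same sign as $\xi(t)$ and modulus at least $1/2$. Thus $\beta(t)=b\operatorname{sign}\xi(t)$. For small $\rho$, safety at height $j/M$ then requires
$$|\xi|\ge1+3b-\tfrac b4\quad(j\text{ even}),\qquad |\xi|\le1+2b+\tfrac b4\quad(j\text{ odd}).$$
Passing between consecutive tooth heights takes at least $b/(4v)>2\tau$.

Every closed interval of length $4/M$ contains two consecutive multiples of $1/M$ that are both non-integers. Hence $\psi$ varies by less than $4/M$ on any time window of length $2\tau$. It follows that
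$$|\dot{\bar\psi}|\le\frac4{M\tau},\qquad|\bar\psi-\psi|\le\frac4M\le\frac18 .$$
The first bound uses only the history up to $t-\tau$. It gives a frame speed of at most $56/(M\tau)\le w/2$, which closes the induction. The shuttle has speed at most $w$.

**Trapping.** Modulo 2 and reflection, there are three cases.

- *Case I: $|\bar\psi|\le\frac14$.* The goal is at $(0,-1)$ and the robot is not in the chamber.
- *Case II: $|\bar\psi-1|\le\frac14$.* The goal is at $(0,2)$ and the robot is in $\Omega$.
- *Case III: $\bar\psi\in[\frac14,\frac34]$.* The robot is in the left gate, so $\beta=-b$. The goal has $\xi\ge0$, and the lane $1+b<\xi<1+2b$ is free above $z=-2$.

In every case the goal is at least $b/2$ from both envelopes and at least $3/4$ from the robot. ∎

## Appendix B. Supplementary Proofs of the B-MCBF-QP Guarantees

Either speed condition implies $v>2\max(w,w_0)$. Since $\kappa\le2$, we also have $v>\kappa\max(w,w_0)$.

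### B.1 Supporting Geometric Lemmas

**Lemma B.1 (Attached Points).** A point attached to a crowd envelope, within $2\eta$ of it, has speed at most $\kappa w$. For the structure the bound is $\kappa w_0$.

**Proof.** The field $W_o(\cdot,t)$ is affine and is bounded by $w$ on a ball of radius $2\rho$. Its linear part therefore has norm at most $w/(2\rho)$. Moving a distance $2\eta$ from the envelope adds at most $w\eta/\rho$. The structure is treated identically. ∎

In the frame of a rotating structure, distant points can move much faster than $w_0$. The next lemma shows that each end of a route nevertheless lengthens it at a rate of at most about $w_0$.

**Lemma B.2 (Route Length under Rigid Motion).** For every $\bar D$ there are $C,\tau_0>0$, depending only on $\bar D,v,w_0,\rho,\delta,\eta$, with the following property. Let $|y|\ge\delta/2$, $D_t(y)\le\bar D$ and $0<\tau\le\tau_0$. Let $\gamma$ be a route from $y$ at time $t$.

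(i) Suppose $\operatorname{dist}(y,K_0(t))\ge\eta$, and let $e$ be the initial direction of $\gamma$. If $|y'-y|\le v\tau$, then
$$D_{t+\tau}(y')\le D_t(y)-e^\top(y'-y)+2w_0\tau+C\tau^2 .$$

(ii) Suppose $\operatorname{dist}(y,K_0(t))\le\eta$ and $0\le\sigma\le v\tau$. If the structure carries $\gamma(\sigma)$ to $y'$ between times $t$ and $t+\tau$, then
$$D_{t+\tau}(y')\le D_t(y)-\sigma+\kappa w_0\tau+C\tau^2 .$$

**Proof.** Implied constants depend only on the listed quantities. A route is straight wherever it is off $K_0(t)$, and $\gamma$ has length at least $4\eta$.

First suppose that, in (i), $\gamma$ stays farther than $\eta/2$ from $K_0(t)$. This includes the case of no structure. Then $\gamma=[y,0]$, and $[y',0]$ misses $K_0(t+\tau)$ for small $\tau$. Expanding $|y'|$ proves the claim.

In all remaining cases, some point of $K_0(t)$ lies within $\bar D+\eta$ of both $y$ and $0$. Let $J$ be the rigid map taking the structure's pose at $t+\tau$ back to its pose at $t$. Write
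$$m(z)=Jz-z=Az+m(0).$$
On $K_0(t)$ we have $|m(z)|=|z-J^{-1}z|\le w_0\tau$. As in Lemma B.1, $\|A\|\le w_0\tau/(2\rho)$. Hence $m(y)$ and $m(0)$ are $O(\tau)$.

Because $I+A$ is orthogonal, $n^\top An=-|An|^2/2$ for every unit vector $n$. Therefore
$$n^\top m(z)=n^\top m(z')+O(\tau^2)\quad\text{if }z-z'\parallel n\text{ and }|z-z'|\le\bar D. \tag{8}$$

Now $D_{t+\tau}(y')$ is the length of a shortest path from $Jy'$ to $J0$ avoiding $\operatorname{int}K_0(t)$. We build such a path from $\gamma$. The last length $\eta$ of $\gamma$ is straight, with some direction $e'$. Replace it by the segment from $-\eta e'$ to $J0=m(0)$. For small $\tau$ this segment lies in $\{|z|<\delta\}$, and the length changes by
$$e'^\top m(0)+O(\tau^2). \tag{9}$$

*Part (i).* Also replace $\gamma[0,\eta/2]$ by the segment from $Jy'$ to $\gamma(\eta/2)$. This segment lies in the open $\eta$-ball about $y$. Since $Jy'-y=(y'-y)+m(y)+O(\tau^2)$, we obtain
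$$D_{t+\tau}(y')\le D_t(y)-e^\top(y'-y)+\big[e'^\top m(0)-e^\top m(y)\big]+O(\tau^2). \tag{10}$$
If $\gamma$ touches $K_0(t)$, apply Eq. (8) between $y$ and the first contact, and between $0$ and the last contact. The bracket is then at most $2w_0\tau+O(\tau^2)$. If there is no contact, then $\gamma$ is straight, $e=e'$, and Eq. (8) makes the bracket $O(\tau^2)$.

*Part (ii).* Here $Jy'=\gamma(\sigma)$, so we delete the first length $\sigma$ of $\gamma$. To bound Eq. (9), apply Eq. (8) between $0$ and the last contact, or between $0$ and $y$ if there is no contact. At either point $|m|\le\kappa w_0\tau$. ∎

### B.2 Proof of Theorem 6.1

**The guide is well defined and clear.** In a free step, the distance to any envelope falls by at most $2v\tau\le\eta$.

In the other two steps, the path is attached to one envelope, avoids its interior, and stays within $2\eta$ of it. It is therefore at least $\delta-2\eta$ from all other envelopes throughout the step. The final piece of a detour exists because $|z_2|\ge\delta$.

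By Lemma B.1, a structure step has speed at most $v$, and Eq. (4) has a unique positive root $s\in[v-\kappa w,2v]$. On each $C^2$ piece of the detour, this root is measurable in time and Lipschitz in arc length. Carathéodory's theorem gives a unique, hence causal, motion.

Every detour has length at least $\eta$. Every cycle before the final approach therefore lasts at least $\tau$.

**Progress at the rate (6).** Choose $\eta$ so small that
$$\mu_\eta:=\frac{v-\kappa w}{\Lambda}-\kappa w-2\kappa w_0>\mu .$$
Apply Lemma B.2 with $\bar D=D_{t_0}(y_0)$, and choose $\tau\le\tau_0$ with $C\tau\le\mu_\eta-\mu$. We show by induction that a cycle of duration $T$ satisfies
$$D_{t+T}(y(t+T))\le D_t(y(t))-\mu T . \tag{11}$$
This also preserves the bound $\bar D$ at the start of each cycle.

*Case I: free or structure step.* By Lemma B.2, the decrease is at least $(v-2\kappa w_0-C\tau)\tau\ge\mu\tau$.

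*Case II: crowd step.* When the detour is formed, its endpoint is $q=\gamma(\Delta)$ for some $\Delta\ge\eta$. Thus $D_t(q)\le D_t(y)-\Delta$. The chord $|z_1-z_2|$ is no longer than the part of $\gamma$ that it spans, so the detour has length $L\le\Lambda\Delta$. Hence
$$T\le\frac{\Lambda\Delta}{v-\kappa w}.$$

During the step, the attached endpoint moves at speed at most $\kappa w$. It stays at least $\delta-2\eta$ from the structure and from the goal. Divide the step into $n$ equal parts and apply Lemma B.2(i) to the endpoint on each part. For large $n$, the length bound $\bar D+(\kappa w+2w_0)T+1$ holds inductively, and the total error is $O(T^2/n)$. Letting $n\to\infty$ gives
$$D_{t+T}(y(t+T))\le D_t(y(t))-\Delta+(\kappa w+2w_0)T\le D_t(y(t))-\mu_\eta T .$$

**Progress at the rate (7).** Now $D_t(y)=|y|$, and free steps decrease it at rate $v\ge\mu^*$. Consider a crowd step on a body with translation velocity $W(t)$, and put $\lambda=w/v<1/2$. Since $|\dot y|=v$,
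$$\lambda^2|\dot y-W|^2-|W-\lambda^2\dot y|^2=(1-\lambda^2)(w^2-|W|^2)\ge0 . \tag{12}$$
Let $y$ be the starting point of the step and $r=|y|$. Integrate the identity
$$(1-\lambda^2)\dot y=(\dot y-W)+(W-\lambda^2\dot y)$$
over the step. The first term integrates to $q-y=-\Delta y/r$. By Eq. (12), the integral of the second has norm at most $\lambda L\le\lambda\Lambda\Delta$. The final distance $r'$ to the goal thus satisfies
$$r'\le\Big|r-\frac{\Delta}{1-\lambda^2}\Big|+\frac{\lambda\Lambda\Delta}{1-\lambda^2}.$$
Using $\Delta\le r$, and then $T\le\Lambda\Delta/(v-w)$, we get
$$r-r'\ge\frac{1-2\lambda^2-\lambda\Lambda}{1-\lambda^2}\,\Delta\ge\frac{v^2-\Lambda vw-2w^2}{\Lambda(v+w)}\,T .$$
So Eq. (11) holds again.

**Conclusion.** Each cycle reduces the route length by at least $\mu\tau$, so the final approach starts after finitely many cycles. That approach is clear and reduces $D_t(y)=|y|$ at rate $v$. Summing Eq. (11) gives the time bound. ∎

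### B.3 Proof of Theorem 6.2

Consider an episode that starts at a clear point with finite route length. Theorem 6.1 supplies a clear guide with $|\dot y|\le v$. Initially $\phi=0$.

**Feasibility.** Suppose $|\phi|<1$. Since $y$ is clear and $h_o$ is 1-Lipschitz,
$$h_o(p)\ge2\rho-\ell\ge\rho . \tag{13}$$
If $p\in K_o(t)$, every $u\in U$ satisfies
$$\nabla h_o^\top(\dot p-W_o)\ge-2\bar v\ge-\alpha(h_o).$$
So the CBF constraint removes no input. By Assumption 3.3, some $u\in U$ gives $\dot p=v\phi$. For this input,
$$\phi^\top\dot p-\nu_\phi=v(1-|\phi|^2)>0 .$$
Program (5) is therefore feasible, with the guidance constraint strictly satisfiable.

**Existence.** Strict feasibility and convexity make the compact feasible set depend continuously on $(x,y)$. The cost is strictly convex, so Berge's maximum theorem makes the minimizer continuous where $|\phi|<1$ and $p\neq0$. Peano's theorem gives local solutions, both in an episode and under the nominal controller. The state cannot escape in finite time, because $f,g$ are Lipschitz and $U$ is compact.

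**Safety.** Along any solution with $|\phi|\le1$,
$$\frac{d}{dt}|\phi|^2=\frac2\ell\,\phi^\top(\dot y-\dot p)\le\frac{2v}\ell(1-|\phi|)(1+2|\phi|)\le\frac{4v}\ell(1-|\phi|^2).$$
Thus $1-|\phi(t)|^2\ge e^{-4v(t-t_k)/\ell}>0$. Feasibility and Eq. (13) hold throughout the episode. Between episodes the robot is clear.

**Termination of an episode.** We have $|p(t_k)|\ge\delta$, so $V_N(p(t_k))\ge m_N$. If $|p|\le\ell$, then $V_N(p)\le\theta m_N$, and the segment $[p,y]$ lies in the clear ball $\{|z|<\delta\}$. Both stopping conditions then hold. The episode therefore ends before $p$ reaches $0$, and no later than the guide's arrival. This proves the duration bound.

**The next episode is admissible.** Suppose a Lipschitz curve $z(t)$ avoids $\operatorname{int}K_0(t)$. In the structure's frame, this curve and the goal both trace locally rectifiable paths outside $\operatorname{int}K_0$. Hence $D_t(z(t))$ stays finite if it starts finite.

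Apply this to the guide during an episode and to the robot outside episodes. At the end of an episode, the clear segment $[p,y]$ transfers finiteness from the guide to the robot. Every episode thus starts at a clear point with finite route length.

**Conclusion.** The function $V_N$ does not increase under the nominal controller. Therefore
$$m_N\le V_N(p(t_k))\le\theta^{k-1}V_N(p(0)),$$
which bounds the number of episodes as stated. After the last one, the robot uses the nominal controller and remains clear. Assumption 3.4 then implies that $p$ reaches $0$ or that $V_N(p(t))\to0$. In the latter case $p(t)\to0$, since $V_N$ is proper and positive definite. ∎
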